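# Projection-Free Recursive Identification with Binary-Valued Observations: Efficiency for Unbounded Regressors of Small Leverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recursive identification of an $n$-th order finite impulse response (FIR) system with Gaussian noise of known variance $\sigma^2$, observed through a binary sensor with a known threshold. We construct a recursion that takes $O(n^2)$ operations per sample and uses no projection and no prior bound. For deterministic regressors, its mean square error matrix equals the Cramér–Rao (CR) bound up to a relative error $c\rho_k\sqrt{h_k}$, whenever this number is at most one. Here $c$ is an absolute constant and $h_k$ measures the leverage of the samples near the threshold. The factor $\rho_k$ is $n^2L_k+n\|\theta\|$, where $L_k$ is logarithmic in the sample size and the signal-to-noise ratio. The regressors need not be bounded, stationary or persistently exciting. Under feedback, the estimate is strongly consistent if $h_kL_k\to0$. It is asymptotically normal with the CR covariance if $h_kL_k^2\to0$ and the information matrix has a deterministic normalization. We also prove that estimators with a limited number of bits of memory cannot avoid a nearly logarithmic factor in these conditions, even for deterministic regressors.

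## 1 Introduction

A binary sensor reports only the side of a threshold on which the output lies. Since [1], a central question has been whether a cheap recursion can extract all the information in these bits. The question is hardest when the output varies over a range much wider than the noise. Most bits then carry almost no Fisher information, and the algorithm must recognize the useful ones before it knows the parameter. This happens when the regressors are unbounded or the signal-to-noise ratio (SNR) is high.

One family of algorithms projects the estimate onto a known compact set. The first-order recursion of [2] converges under persistent excitation (PE), and the quasi-Newton recursion of [3] converges under a Lai–Wei condition. Efficiency is proved in [4] under PE and a restriction on the noise density. The two-step method of [5] is asymptotically normal when the smallest eigenvalue of the Gram matrix dominates $\ln^2k$ and the information matrix has a deterministic normalization.

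A second family avoids projections. Han, Wang and Zhao [6] use a scalar cut-off and an acceleration coefficient, and prove efficiency for first-order systems with a known parameter bound. Li, Shao, Zhang and Zhao [7] obtain efficiency at every order, without a prior bound, under bounded PE.

The results in [2]–[7] all assume bounded regressors. Their proofs use a lower bound on the noise density over the whole output range, which is exponentially small in the SNR. Averaged stochastic approximation [8] is asymptotically efficient for i.i.d. data. Online learning provides projection-free Newton steps [9] and one-pass logistic estimators with polynomial dependence on the parameter norm [10, 11], but these give regret or confidence bounds rather than the CR covariance. Unbounded designs and small noise have been analyzed for batch likelihood estimators [12, 13].

We prove efficiency for a recursion under a leverage condition of the type used for batch estimators. The contributions are as follows.

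- A self-inflating projection-free (SIPF) algorithm locates the output relative to the threshold. For arbitrary predictable regressors, its accumulated discrepancy is logarithmic in the sample size and the SNR (Theorem 1).
- A gated information-matrix (GIM) algorithm built on it satisfies a finite-sample efficient expansion when the leverage is small (Theorem 2). This yields the CR bound in mean square for deterministic regressors (Theorem 3), and consistency and normality under feedback (Corollary 1).
- For every estimator with limited memory, small leverage alone does not suffice (Theorem 4). Our consistency condition $h_kL_k\to0$ matches this lower bound up to a logarithm of the memory size and of $1/h_k$.

Section 2 states the problem. Sections 3 and 4 treat the two algorithms, and Section 5 proves the lower bound. Section 6 gives examples and Section 7 concludes. Four lemmas are proved in the Appendix.

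## 2 Problem formulation

### 2.1 System description

For $k\ge1$, let
$$y_k=\phi_k^T\theta+d_k,\qquad s_k=I_{\{y_k\le C\}},$$
where $\theta\in\mathbb R^n$ is unknown and $C$ is known. Only $\phi_k$ and $s_k$ are observed.

### 2.2 Assumptions

Let $\{\mathcal F_k\}$ be a filtration. The following assumptions hold throughout.

**Assumption 1.** The regressor $\phi_k$ is $\mathcal F_{k-1}$-measurable.

**Assumption 2.** The noise $d_k$ is $\mathcal F_k$-measurable, independent of $\mathcal F_{k-1}$, and distributed as $N(0,\sigma^2)$ with known $\sigma>0$.

Write $\|w\|_A^2=w^TAw$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only. Let $F$ and $f$ be the standard normal distribution function and density, and put
$$v=F(1-F),\qquad \alpha=f/v,\qquad \beta=f^2/v.$$
Define
$$x_k=-\phi_k/\sigma,\qquad z_k=C/\sigma+x_k^T\theta,\qquad e_k^*=s_k-F(z_k).$$
Then $E[e_k^*|\mathcal F_{k-1}]=0$. The score, the conditional information and its inverse are
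$$S_k=\sum_{i\le k}\alpha(z_i)e_i^*x_i,\qquad H_k=\sum_{i\le k}\beta(z_i)x_ix_i^T,\qquad \Delta_k=H_k^{-1}.$$
For deterministic regressors, $\Delta_k$ is the CR bound.

The results are stated in terms of
$$L_k=\ln\Big(3+k+\frac{C^2+\sum_{i\le k}\|\phi_i\|^2}{\sigma^2}\Big),\qquad \rho_k=n^2L_k+n\|\theta\|,\qquad \rho_{k,\delta}=\rho_k+\ln\frac1\delta,$$
and the *leverage in the band of width $r$*,
$$h_k(r)=\max\Big\{\|\Delta_k\|,\ \max_{i\le k,\ |z_i|\le r}(2+|z_i|)^6\,x_i^T\Delta_kx_i\Big\}.\tag{1}$$
We set $h_k(r)=\infty$ if $H_k$ is singular. In the abstract and introduction, $h_k$ refers to a band of width proportional to $\rho_k$.

**Remark 1.** For a fixed system with bounded regressors, $L_k=O(\ln k)$ and $h_k(r)=O\big(1/\lambda_{\min}(\sum_{i\le k}\phi_i\phi_i^T)\big)$, uniformly in $r$. If a rough scale $\Theta\ge1$ of $\theta$ is available, one may identify $\theta/\Theta$ with regressors $\Theta\phi_k$. This replaces $\|\theta\|$ by $\|\theta\|/\Theta$ and adds at most $2\ln\Theta$ to $L_k$.

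## 3 The SIPF algorithm and its convergence properties

A binary residual supplies a restoring effect that grows only linearly with a large error. A quadratic Lyapunov function therefore requires a bounded error range. We instead build a Lyapunov function with linear growth, using Huber's function [14].

This function remains useful as long as the estimate has not drifted far from the points where curvature was collected. The algorithm monitors this drift and inflates its gain when the drift becomes large. The rank-one update is of online Newton type [15]. The inflation is modeled on the ellipsoid method [16], and takes over the role of the acceleration coefficient in [6].

**Algorithm 1 (SIPF).** Set $R=3200n$, $\bar\theta_0=0$, $A_0=I$, $a_0=0$ and $b_0=0\in\mathbb R^n$. At each $k\ge1$:

*Step 1: Coefficients.*
$$\hat z_k=C/\sigma+x_k^T\bar\theta_{k-1},\qquad e_k=s_k-F(\hat z_k),\qquad \chi_k=x_k^TA_{k-1}^{-1}x_k,$$
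$$\gamma_k=\max\{1,\chi_k\}^{-1/2},\qquad \mu_k=\frac{\gamma_k^2|e_k|}{64R}.$$

*Step 2: Estimation.*
$$A^+=A_{k-1}+\mu_kx_kx_k^T,\qquad \bar\theta_k=\bar\theta_{k-1}+\gamma_ke_k(A^+)^{-1}x_k,$$
$$b^+=b_{k-1}+\gamma_ke_kx_k,\qquad a^+=a_{k-1}+(b_{k-1}+b^+)^T(\bar\theta_k-\bar\theta_{k-1}).$$

*Step 3: Inflation.* If $a^+<R^2/(2n)$, set $(A_k,a_k,b_k)=(A^+,a^+,b^+)$. Otherwise set
$$A_k=\Big(1-\frac1{2n}\Big)\Big(A^+-\frac{3\,b^+(b^+)^T}{4a^+}\Big),\qquad a_k=0,\qquad b_k=0.$$

**Remark 2.** Only $A_k^{-1}$ needs to be stored. By the Sherman–Morrison formula, every step takes $O(n^2)$ operations.

Call sample $k$ *accepted* if $\chi_k\le1$, and *rejected* otherwise. Put $t_k=z_k-\hat z_k$ and $\omega(u)=\min\{u^2,|u|\}$, and define the discrepancy
$$D_k=\begin{cases}|e_k|\,\omega(t_k)+|e_k^*|\min\{1,t_k^2\},&k\text{ accepted},\\ |e_k|+|e_k^*|,&k\text{ rejected}.\end{cases}$$

**Theorem 1.** There is an absolute constant $c_1$ such that, for every $\delta\in(0,1)$, the following holds with probability at least $1-2\delta$. For all $k$,
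$$\sum_{i\le k}D_i\le c_1\rho_{k,\delta},\qquad\text{and}\qquad |t_k|\le c_1\rho_{k,\delta}\ \text{ if $k$ is accepted}.$$

*Proof.* **Part 1: A nonnegative quadratic.** For a state $(\bar\theta,A,a,b)$ and $\vartheta\in\mathbb R^n$, put $w=\vartheta-\bar\theta$ and
$$q(\vartheta)=a+2b^Tw+\|w\|_A^2=\|w+A^{-1}b\|_A^2+a-b^TA^{-1}b.$$
Since $A^+(\bar\theta_k-\bar\theta_{k-1})=\gamma_ke_kx_k$, expansion shows that Step 2 replaces $q$ by $q+\mu_k(x_k^Tw)^2$. If $A\succ0$ and $q\ge0$ everywhere, then $\sqrt q$ is 1-Lipschitz for $\|\cdot\|_A$, and
$$b^TA^{-1}b\le a,\qquad \|w\|_A\le\sqrt{q(\vartheta)}+\sqrt a.\tag{2}$$
By (2), Step 3 preserves positive definiteness. Induction therefore gives $A\succ0$ and $q\ge0$ at all times.

The updated quadratic equals $a_{k-1}$ at $\bar\theta_{k-1}$ and $a^+$ at $\bar\theta_k$. Hence
$$\sqrt{a^+}\le\sqrt{a_{k-1}}+\gamma_k\sqrt{\chi_k}\le R/\sqrt{2n}+1,$$
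so $a^+\le3R^2/(4n)$.

**Part 2: The Lyapunov function.** Let $\psi(q)=q$ for $q\le R^2$ and $\psi(q)=2R\sqrt q-R^2$ otherwise. This function is concave, with $\psi'(q)=\min\{1,R/\sqrt q\}$. Take $\vartheta=\theta$ and define
$$W=\psi(q)-b^Tw-\frac a2=\psi(q)-\frac q2+\frac12\|w\|_A^2.\tag{3}$$
Drop the index $k$ and put $u=\gamma t$. In Step 2, the second form of (3) gives
$$W^+-W=-eu+\tfrac12\gamma^2e^2x^T(A^+)^{-1}x+\psi(q+\mu t^2)-\psi(q).$$
By (2) and $a\le R^2$, we have $|t|\le\sqrt\chi(\sqrt q+R)$, and so $|u|\psi'(q)\le2R$. The difference of the $\psi$ terms is therefore at most
$$\mu t^2\psi'(q)\le\frac{|e|}{64R}\min\{u^2,2R|u|\}\le\frac{|e|\,\omega(u)}{32}.$$
Moreover, $\gamma^2\chi=\min\{1,\chi\}$ and
$$\ln\det A^+-\ln\det A=\ln(1+\mu\chi)\ge\frac{|e|\min\{1,\chi\}}{128R}.$$
Thus $U=W-128R\ln\det A$ satisfies
$$U^+-U\le-eu+\frac{|e|\,\omega(u)}{32}-\frac{|e|\min\{1,\chi\}}2.\tag{4}$$

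By Lemma 2, an inflation lowers $W$ by at least $R^2/(12n)$ and lowers $\ln\det A$ by at most $\ln8$. Since $R^2/(12n)\ge128R\ln8$, it does not increase $U$.

**Part 3: Summation.** Lemma 3 and Ville's inequality show that, with probability at least $1-\delta$,
$$\sum_{i\le k}\Big(-e_iu_i+\frac{|e_i|\,\omega(u_i)}{16}\Big)\le2\ln\frac1\delta\quad\text{for all }k.$$
Also $U_0\le2R\|\theta\|$, and $A_k\preceq I+\sum_{i\le k}x_ix_i^T$ gives $\ln\det A_k\le nL_k$. Summing (4), we obtain
$$W_k+\frac1{32}\sum_{i\le k}|e_i|\big(\omega(u_i)+\min\{1,\chi_i\}\big)\le2R\|\theta\|+128RnL_k+2\ln\frac1\delta\lesssim\rho_{k,\delta}.\tag{5}$$

Lemma 2, applied to the current state, gives $W_k\ge\psi(\|\theta-\bar\theta_k\|_{A_k}^2/8)\ge0$. If $a_k=0$, then $b_k=0$ and this bound is immediate. Since $\psi(q)\ge2R\sqrt q-R^2$, we get $\|\theta-\bar\theta_k\|_{A_k}\lesssim\rho_{k,\delta}$. The bound on $|t_k|$ for accepted $k$ follows by Cauchy–Schwarz.

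**Part 4: The true residuals.** Inequality (5) bounds the terms of $D_i$ that contain $e_i$. For the other terms, let $\nu_i=\min\{1,t_i^2\}$ if $i$ is accepted and $\nu_i=1$ otherwise. We have
$$E[|e_i|\,|\mathcal F_{i-1}]\ge v(z_i),\qquad E[|e_i^*|\,|\mathcal F_{i-1}]=2v(z_i).$$
For $y,y'\in[0,1]$, $\exp(y-y')\le1+2y-y'/2$. Therefore $\exp\big(\sum_{i\le k}\nu_i(|e_i^*|/8-|e_i|)\big)$ is a supermartingale. With probability at least $1-\delta$,
$$\sum_{i\le k}\nu_i|e_i^*|\le8\sum_{i\le k}\nu_i|e_i|+8\ln(1/\delta)\quad\text{for all }k.$$
Together with (5), this proves the theorem. ∎

## 4 Asymptotically efficient algorithm

The second stage linearizes the score at the SIPF prediction. Its weights are those of [4, 6], and its correction term is that of [7], a recursive form of Le Cam's one-step estimator. We add a gate that ignores rejected samples. Theorem 1 controls both the information lost at the gate and the linearization error of the accepted samples.

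**Algorithm 2 (GIM).** Set $\hat\theta_0=0$ and $\hat H_0=I$. At each $k\ge1$:

*Step 1: Localization.* Run one step of Algorithm 1.

*Step 2: Weights.* Set $(\hat\alpha_k,\hat\beta_k)=(\alpha(\hat z_k),\beta(\hat z_k))$ if $\chi_k\le1$, and $(\hat\alpha_k,\hat\beta_k)=(0,0)$ otherwise.

*Step 3: Estimation.*
$$\hat H_k=\hat H_{k-1}+\hat\beta_kx_kx_k^T,$$
$$\hat\theta_k=\hat\theta_{k-1}+\hat H_k^{-1}x_k\big[\hat\alpha_ke_k-\hat\beta_kx_k^T(\hat\theta_{k-1}-\bar\theta_{k-1})\big].$$

The cost is again $O(n^2)$ per sample. Besides the data, the algorithm uses only $n$, $C$ and $\sigma$. Write $\tilde\theta_k=\hat\theta_k-\theta$.

**Theorem 2.** There is an absolute constant $c$ such that, for every $\delta\in(0,1)$, the following holds for all $k$ with probability at least $1-5\delta$. Put $\rho=\rho_{k,\delta}$ and $h=h_k(c\rho)$. If $c\rho h\le1$, then
$$\|\tilde\theta_k-\Delta_kS_k\|_{H_k}\le c\rho\sqrt h,\qquad \|\tilde\theta_k\|_{H_k}^2\le c\rho.$$

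*Proof.* Write $\alpha_i,\beta_i,v_i$ for the values at $z_i$. Put $g_i=\hat\alpha_ie_i-\hat\beta_it_i$ and $g_i^*=\alpha_ie_i^*$. Multiplying the recursion by $\hat H_k$ and summing gives
$$\hat H_k\tilde\theta_k=-\theta+\sum_{i\le k}g_ix_i=S_k+\mathcal E,\qquad \mathcal E=-\theta+\sum_{i\le k}(g_i-g_i^*)x_i.\tag{6}$$
We bound $\|\mathcal E\|_{\Delta_k}$ and
$$\eta=\big\|\Delta_k^{1/2}(\hat H_k-H_k)\Delta_k^{1/2}\big\|$$
on the event of Theorem 1. The initial terms $-\theta$ and $I$ contribute at most $\rho\sqrt h$ and $h$, respectively.

Let $c_0=\max\{8,2c_1\}$ and take $c\ge c_0$. Call sample $i$ *far* if $|z_i|>c_0\rho_{i,\delta}$, and *near* otherwise. A near sample is *regular* if it is accepted and $\alpha_i|t_i|\le1$. These classes are predictable. By (1) and Lemma 1,
$$\alpha_i^3\|x_i\|_{\Delta_k}\le\sqrt h\quad\text{for all near }i\le k.\tag{7}$$
We will also use $v_i\le|e_i^*|$ and $v(\hat z_i)\le|e_i|$.

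**Part 1: Far samples.** For a far sample, the conditional probability that $s_i\ne I_{\{z_i>0\}}$ is at most $\exp(-z_i^2/2)\le\delta(3+i)^{-3}$. With probability at least $1-\delta$, this never occurs.

An accepted far sample has $|t_i|\le|z_i|/2$. Consequently, for every far sample,
$$|g_i|+|g_i^*|+\beta_i+\hat\beta_i\lesssim(2+|z_i|)^3\exp(-z_i^2/8)\lesssim\exp(-4\rho_{i,\delta}).$$
Also $\|x_i\|_{\Delta_k}^2\le h\exp(\rho_{i,\delta})$ and $\sum_i\exp(-3\rho_{i,\delta})\le1$. Far samples thus contribute $\lesssim\sqrt h$ to $\|\mathcal E\|_{\Delta_k}$ and to $\|S_k\|_{\Delta_k}$, and $\lesssim h$ to $\eta$.

**Part 2: Near samples that are not regular.** We claim that
$$|g_i|+|g_i^*|\lesssim\alpha_i^3D_i,\qquad \beta_i+\hat\beta_i\lesssim\alpha_i^4D_i.\tag{8}$$
For a rejected sample this is immediate. For an accepted one, $\alpha_i|t_i|>1$, so
$$\min\{1,t_i^2\}\ge\alpha_i^{-2},\qquad |t_i|\le\alpha_i\omega(t_i).$$
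The first inequality gives the bounds on $g_i^*$ and $\beta_i$. Since $\hat\alpha_i\le\alpha_i+|t_i|\le2\alpha_i^2|t_i|$, the second gives $\hat\alpha_i|e_i|\le2\alpha_i^3D_i$.

For $\hat\beta_i|t_i|$ there are two cases.

- If $|\hat z_i|\le|z_i|+1$, then $\hat\alpha_i\le4\alpha_i$, and $\hat\beta_i|t_i|\le16\alpha_i^3|e_i|\,\omega(t_i)$.
- Otherwise $1<|t_i|\le2\hat\alpha_i$, and Lemma 1 gives $\hat\beta_i|t_i|\le2\hat\alpha_i^3v(\hat z_i)\lesssim\alpha_i^3v_i\le\alpha_i^3D_i$.

Finally, $\hat\beta_i\le\alpha_i\hat\beta_i|t_i|$, which completes (8). By (7) and Theorem 1, these samples contribute $\lesssim\rho\sqrt h$ to $\|\mathcal E\|_{\Delta_k}$ and $\lesssim\rho h$ to $\eta$.

**Part 3: Regular samples.** Here $|t_i|\le1$ and $v_it_i^2\le D_i$. On the interval between $\hat z_i$ and $z_i$, Lemma 1 gives $\alpha\le2\alpha_i$ and $v\asymp v_i$. On that interval, $f=\alpha v$ has Lipschitz constant $\lesssim\alpha_i^2v_i$, and $\beta=\alpha^2v$ has Lipschitz constant $\lesssim\alpha_i^3v_i$. Now
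$$g_i-g_i^*=(\hat\alpha_i-\alpha_i)e_i^*+\hat\alpha_i\big[F(z_i)-F(\hat z_i)-f(\hat z_i)t_i\big].$$
The last term is $\lesssim\alpha_i^3D_i$ in absolute value, so its total contribution is $\lesssim\rho\sqrt h$.

The first term, set to zero for all other samples, is a martingale difference. It is bounded by $1$ and has conditional variance at most $v_it_i^2$. Apply Lemma 4 with $Q=hH_k$. By (7), $\|x_i\|_{Q^{-1}}\le1$ for regular $i$. Moreover,
$$\|Q^{-1/2}V_kQ^{-1/2}\|\le1+\sum_{i\le k}D_i\lesssim\rho,\qquad \ln\det Q\lesssim\rho.$$
With probability at least $1-\delta$, this term therefore also contributes $\lesssim\rho\sqrt h$, simultaneously for all the $k$ under consideration.

If $\|w\|_{H_k}=1$, then Cauchy–Schwarz over the regular samples gives
$$\sum|\hat\beta_i-\beta_i|(x_i^Tw)^2\lesssim\Big(\sum\beta_i(x_i^Tw)^2\Big)^{1/2}\Big(\sum\alpha_i^4(x_i^Tw)^2v_it_i^2\Big)^{1/2}\lesssim\sqrt{\rho h}.$$
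Parts 1–3 show that
$$\|\mathcal E\|_{\Delta_k}\lesssim\rho\sqrt h,\qquad \eta\lesssim\sqrt{\rho h}.\tag{9}$$

**Part 4: Conclusion.** Apply Lemma 4 to $g_i^*$ on the near samples, with bounds $\alpha_i$ and $Q=H_k/\rho$. Its hypothesis follows from (7) and $\rho h\le1$, and $\|Q^{-1/2}V_kQ^{-1/2}\|\le\rho(1+h)$. Together with Part 1, this gives $\|S_k\|_{\Delta_k}\lesssim\sqrt\rho$ outside a further event of probability $\delta$.

For $c$ large enough, (9) gives $\eta\le1/2$. By (6),
$$\tilde\theta_k-\Delta_kS_k=\hat H_k^{-1}\big[\mathcal E-(\hat H_k-H_k)\Delta_kS_k\big].$$
The $H_k$-norm of this vector is at most $2\|\mathcal E\|_{\Delta_k}+2\eta\|S_k\|_{\Delta_k}\lesssim\rho\sqrt h$. The second assertion follows from the triangle inequality. ∎

The next theorem establishes efficiency in the mean square sense used in [6], at a finite sample size.

**Theorem 3.** There is an absolute constant $c$ with the following property. Let the regressors be deterministic, and suppose that
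$$\varepsilon_k:=c\rho_k\sqrt{h_k(c\rho_k)}\le1.$$
Then
$$(1-\varepsilon_k)\Delta_k\preceq E\big[\tilde\theta_k\tilde\theta_k^T\big]\preceq(1+\varepsilon_k)\Delta_k.$$

*Proof.* Put $h=h_k(c\rho_k)$, $M=\exp(\rho_k)$ and $Y=\|\tilde\theta_k-\Delta_kS_k\|_{H_k}$. Let $T$ be the largest $|t_i|$ over accepted $i\le k$, or zero if there is none. Theorem 1 holds for every $\delta$, so $(ET^4)^{1/4}\lesssim\rho_k$.

Each of $k$, $\|x_i\|$, $\|\theta\|$, $|C|/\sigma$ and $\|H_k\|$ is $\lesssim M$. Hence $|g_i|+|g_i^*|\lesssim M^2+T$. From (6), $\hat H_k\succeq I$ and $\|\Delta_k\|\le1$, we get $(EY^4)^{1/4}\lesssim M^5$.

Apply Theorem 2 with $\delta=M^{-22}$, so that $\rho_{k,\delta}=23\rho_k$. Its condition holds if the present $c$ is large enough. Cauchy–Schwarz on the exceptional event gives
$$EY^2\lesssim\rho_k^2h+M^{10}\sqrt\delta\lesssim\rho_k^2h,$$
because $h\ge1/\|H_k\|\gtrsim M^{-1}$.

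Since $E[S_kS_k^T]=H_k$, for every unit vector $w$ the $L^2$-norm of $w^TH_k^{1/2}\tilde\theta_k$ differs from $1$ by at most $(EY^2)^{1/2}$. Squaring and taking $c$ large proves the theorem. ∎

For random inputs independent of the noise, Theorem 3 applies conditionally on the inputs. Feedback is covered by the following result.

**Corollary 1.** Fix the system.

1. If $L_kh_k(rL_k)\to0$ a.s. for every $r>0$, then $\|\tilde\theta_k\|_{H_k}^2=O(L_k)$ and $\tilde\theta_k\to0$ a.s.
2. Suppose that $L_k^2h_k(rL_k)\to0$ in probability for every $r>0$. Suppose also that $B_k^{-1/2}H_kB_k^{-1/2}\to I$ in probability for some deterministic $B_k\succ0$. Then $B_k^{1/2}\tilde\theta_k\to N(0,I)$ in distribution.

*Proof.* For fixed $\delta$, $\rho_{k,\delta}$ is at most a deterministic multiple of $L_k$. Assertion 1 follows from Theorem 2 and $\|\tilde\theta_k\|^2\le h\|\tilde\theta_k\|_{H_k}^2$, since $\delta$ is arbitrary.

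For assertion 2, the remainder in Theorem 2 tends to zero in probability. The conditional covariances of the increments $B_k^{-1/2}g_i^*x_i$ sum to $I+o_p(1)$. By (7), the near increments have predictable bounds that are uniformly $O_p(\sqrt h)$. By Part 1 of the proof of Theorem 2, the conditional variances of the far increments sum to $O_p(h)$. The conditional Lindeberg condition follows.

Stop the array before the trace of its accumulated conditional covariance exceeds $2n$. The martingale central limit theorem [17, Corollary 3.1] then gives $B_k^{-1/2}S_k\to N(0,I)$, and Slutsky's lemma completes the proof. ∎

**Remark 3.** For bounded regressors, the conditions of [5] imply those of assertion 2, which needs neither projections nor a prior set. For deterministic bounded PE regressors, Theorem 3 gives the covariance remainder $O(k^{-3/2}\ln k)$, as in [7].

## 5 A limit of recursive identification

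An *$N$-bit estimator* has at most $2^N$ states. Its next state is an arbitrary randomized function of the time, the present state and $(\phi_k,s_k)$. Its estimate is a function of the time and the state.

**Theorem 4.** Let $n=4$, $\sigma=1$ and $C=0$. There are absolute constants $c$ and $m_0$ such that the following holds for all integers $m\ge m_0$ and $N\ge1$. For every $N$-bit estimator, there exist a parameter with $\|\theta\|\le2$, a time $k$ and deterministic regressors such that
$$h_k(Nm^2)\le\frac cm,\qquad L_k\le cm\ln(Nm),\qquad P\Big(\|\hat\theta_k-\theta\|\ge\frac12\Big)\ge\frac13.$$

*Proof.* We hide the informative zeros among many uninformative ones. The information estimate is the standard one for the index problem in one-way communication; see [18].

**Part 1: A random experiment.** Let $K=200Nm^2$, and draw $J_1,\dots,J_m$ independently and uniformly from $\{1,\dots,K\}$. Put
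$$\tau_r=\sum_{l\le r}J_lK^{-3l},\qquad \tau=\tau_m,\qquad \theta=(1,\tau,\tau^2,\vartheta)^T,\quad\vartheta\in\{0,1\}.$$
There are $m$ phases of $K$ slots. Given the $J_r$, each slot is independently *active* with probability $1/2$, except that slot $J_r$ of phase $r$ is active with probability $1/(4F(\vartheta))$.

An inactive slot has $x=(-K,0,0,0)^T$, so $z=-K$. For an active slot $j$ of phase $r$, put $\xi=\tau_{r-1}+jK^{-3r}$ and $G_r=4K^{6r+1}$, and use
$$x=(-G_r\xi^2,\ 2G_r\xi,\ -G_r,\ 1)^T,\qquad z=\vartheta-G_r(\tau-\xi)^2.$$
We have $0\le\tau-\tau_r\le2K^{-3r-2}$. Hence $z\le1-K$ if $j\ne J_r$. If $j=J_r$, then $|z-\vartheta|\le16K^{-3}$, and we call the slot *informative*.

Let $o_1,o_2,o_3$ be an orthonormal basis of $\mathbb R^3$, determined by $\tau$, with $o_1$ parallel to $(1,\tau,\tau^2)$. Put $G=3G_m$. In a closing phase, present each of $(o_1,0)$, $(Go_2,0)$ and $(Go_3,0)$ exactly $m$ times. The whole experiment has $L_k\lesssim m\ln(Nm)$.

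**Part 2: Its leverage.** For large $m$, there are at least $m/8$ informative slots with probability at least $0.98$. Only these slots and the closing samples satisfy $|z|\le Nm^2$, and all of them have $|z|\le2$.

Express the first three coordinates of $x$ in the basis $o_1,o_2,o_3$, and divide the second and third by $G$. This linear map has norm at most one. The closing regressors become the first three coordinate vectors. An informative regressor becomes $(p,1)$ with $\|p\|\le2$. On the event above, the transformed information matrix is therefore $\gtrsim mI$, and $h_k(Nm^2)\lesssim1/m$.

**Part 3: Indistinguishability.** Modify the bits in the first $m$ phases so that informative slots give Bernoulli$(F(\vartheta))$ bits and all other slots give zero. For large $m$, this changes the law in total variation by at most
$$mKF(1-K)+16mK^{-3}\le0.01.$$

Condition on $J_1,\dots,J_{r-1}$ and on the state before phase $r$. For either value of $\vartheta$, a one occurs in this phase with probability $1/4$. Given that it occurs, the joint law of $J_r$ and the data of the phase does not depend on $\vartheta$.

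Given that no one occurs, $J_r$ is uniform, and $\vartheta$ affects only the activity of slot $J_r$. Consider an auxiliary phase in which all bits are zero and the activities $X_1,\dots,X_K$ are independent fair bits. Let $Z$ be the resulting state, and let $Q_j^0,Q_j^1$ be its laws given $X_j=0,1$. Given $J_r=j$ and no one, the actual state has a law that is a mixture of $Q_j^0$ and $Q_j^1$. Pinsker's inequality and independence give
$$\frac1K\sum_j\mathrm{TV}(Q_j^0,Q_j^1)\le\Big(\frac2K\sum_jI(X_j;Z)\Big)^{1/2}\le\sqrt{\frac{2N}K}=\frac1{10m}.$$

Thus the two conditional laws of $J_r$ and the new state differ by at most $1/(10m)$. After $m$ phases, the joint laws of $\tau$ and the state differ by at most $0.1$. Given $\tau$, the closing phase does not depend on $\vartheta$.

In the unmodified experiment, the two laws of the estimate therefore differ by at most $0.12$. For one value of $\vartheta$, the error is at least $1/2$ with probability at least $0.44$. Discard the exceptional event of Part 2, and fix the parameter and the regressors by averaging. ∎

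**Remark 4.** For large $m$, the band $Nm^2$ contains the band used in Theorem 3. In these experiments the CR bound is $O(1/m)$ and $h_kL_k\lesssim\ln(Nm)$, yet the estimator fails. The obstacle is memory: with the full record, one can identify the informative slots and estimate $F(\vartheta)$ to order $m^{-1/2}$. Theorem 4 counts bits, whereas Theorems 1–3 assume exact arithmetic.

## 6 Examples

The following examples are analytic. In each, the input is independent of the noise.

**Example 1 (heavy tails).** Let $\{\phi_k\}$ be stationary and ergodic, with $E\phi_1\phi_1^T\succ0$ and $E\|\phi_1\|^{2+\epsilon}<\infty$ for some $\epsilon>0$. Almost surely, $H_k/k$ has a positive definite limit, $L_k=O(\ln k)$, and $\max_{i\le k}\|\phi_i\|^2=O(k^{2/(2+\epsilon)})$. Hence
$$L_k^2h_k(rL_k)=O\big(k^{-\epsilon/(2+\epsilon)}\ln^8k\big),$$
and Theorem 3 and Corollary 1 both apply.

**Example 2 (an integrated input).** Let $n=1$ and $\theta\ne0$, and let $\phi_k$ be a simple random walk. The number of its visits to $1$ is of order $\sqrt k$ in probability, so $\Delta_k=O_p(k^{-1/2})$. Samples in the band have $|\phi_i|=O(\ln k)$. Theorem 3 therefore gives conditional efficiency, with $\varepsilon_k=O_p(k^{-1/4}\ln^5k)$.

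**Example 3 (high SNR).** Fix $n$. Let $\phi_i=(u_i,\dots,u_{i-n+1})^T$ with i.i.d. standard normal $u_i$, and let $\|\theta\|=1$ and $|C|\le1$. Consider experiments of length $k$ with $\sigma\le1$ and
$$k\sigma/\ln^{10}k\to\infty.\tag{10}$$
Then $L_k=O_p(\ln k)$.

Obtain $\varphi_i$ from $\phi_i$ by dividing its component along $\theta$ by $|C|+\sigma$. This map has norm at most $1/\sigma$. Since $\phi_i^T\theta=C-\sigma z_i$, samples in the band have $\|\varphi_i\|=O_p(\ln k)$, uniformly in $i$.

The matrices $\varphi_i\varphi_i^TI_{\{|z_i|\le1\}}$ are $(n-1)$-dependent. Their mean is $\gtrsim\sigma I$, and their entries have second moments $O(\sigma)$. By Chebyshev's inequality, their sum is $\gtrsim k\sigma I$ with probability tending to one. Hence
$$h_k(c\rho_k)=O_p\Big(\frac{\ln^8k}{k\sigma}\Big),\qquad \varepsilon_k=O_p\Big(\frac{\ln^5k}{\sqrt{k\sigma}}\Big)=o_p(1).$$

The conditional CR bound is thus attained with a sample size nearly linear in $1/\sigma$. Up to logarithms, (10) marks the point at which the noise first becomes visible. Indeed, the noise changes each bit with probability $O(\sigma)$, so if $k\sigma\to0$, then with probability tending to one it changes none.

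## 7 Concluding remarks

Under Gaussian noise and a small-leverage condition, an $O(n^2)$ recursion without projections or prior information attains the CR bound from binary-valued observations. Apart from the leverage, the regressor size and the SNR enter the guarantee only through a logarithm. Theorem 4 shows that a nearly logarithmic factor is inherent in identification with limited memory.

Two questions remain. The first is whether efficiency, and not only consistency, can be obtained under $h_kL_k\to0$ instead of $h_kL_k^2\to0$. The second concerns the constants: $R=3200n$ was chosen to keep the proof short, and neither it nor the factor $n^2$ in $\rho_k$ has been optimized or tested numerically.

## 8 Appendix

**Lemma 1.** The function $\alpha$ is 1-Lipschitz, and $\max\{1,|z|\}\le\alpha(z)\le|z|+2$. Moreover,
$$\Big(\ln\frac F{1-F}\Big)'=\alpha,\qquad |(\ln v)'|\le\alpha,\qquad \beta\lesssim1.$$
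If $|z'|\ge|z|$, then $\alpha(z')^3v(z')\lesssim\alpha(z)^3v(z)$.

*Proof.* The normal hazard $\lambda=f/(1-F)$ is convex and satisfies $\lambda(z)>z$ and $0<\lambda'<1$ [19]. We have $\alpha(z)=\lambda(z)+\lambda(-z)$ and $1<\alpha(0)<2$, which give the first sentence. The displayed relations follow by differentiation and from $\beta=\alpha f$. Finally, $\alpha^3v=\alpha^2f\asymp(2+z^2)\exp(-z^2/2)$, and the last function decreases in $|z|$. ∎

**Lemma 2.** In the notation of (3), suppose that $A\succ0$, $q\ge0$ everywhere, and $0<a\le3R^2/(4n)$. Let
$$A'=\Big(1-\frac1{2n}\Big)\Big(A-\frac{3bb^T}{4a}\Big).$$
Then $A'\succeq A/8$, $\det A'\ge(\det A)/8$, and $W\ge\psi(\|w\|_{A'}^2)+a/6$.

*Proof.* Put $\epsilon=1/(2n)$. The matrix assertions follow from (2) and $(1-\epsilon)^n\ge1/2$.

Let $\xi=b^Tw/a$, $g=1+2\xi+\frac34\xi^2$, $q'=\|w\|_{A'}^2$ and $\lambda=\psi'(q)$. Then $q-q'=\epsilon q+(1-\epsilon)ag$. Concavity of $\psi$ gives
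$$W-\psi(q')\ge\lambda\epsilon q+a\big[(1-\epsilon)\lambda g-\xi-\tfrac12\big].\tag{11}$$

If $q\le R^2$, then $\lambda=1$, and (2) gives $q\ge a(1+\xi)^2\ge ag$. The right side of (11) is at least $a(\frac12+\xi+\frac34\xi^2)\ge a/6$.

If $q>R^2$, then $\lambda\epsilon q=\epsilon R^2/\lambda\ge2a/(3\lambda)$. Put $\lambda_1=(1-\epsilon)\lambda\in[\lambda/2,1]$. The minimum over $\xi$ of the bracket in (11) is
$$\frac56-\frac{\lambda_1}3-\frac1{3\lambda_1}\ge\frac12-\frac2{3\lambda}.$$
The right side of (11) is then at least $a/2$. ∎

**Lemma 3.** Let $s$ be Bernoulli with mean $F(z)$. Let $e=s-F(\hat z)$, and let $u$ lie between $0$ and $z-\hat z$. Then
$$E\exp\Big(-\frac{eu}2+\frac{|e|\,\omega(u)}{32}\Big)\le1.$$

*Proof.* Put $p=F(\hat z)$ and $p_*=F(z)$. Since $|e|=2p(1-p)+(1-2p)e$, the exponent equals
$$-ey+\frac{p(1-p)\,\omega(u)}{16},\qquad y=\frac u2-\frac{(1-2p)\,\omega(u)}{32}.$$
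The number $y$ has the sign of $u$, and $\frac{15}{32}|u|\le|y|\le|u|$.

Let $B(y)=\ln(1-p+p\exp y)-py$. Then $B(0)=B'(0)=0$ and, as in the self-concordance argument of [20], $B''(y)\ge p(1-p)\exp(-|y|)$. Hence
$$B(y)\ge p(1-p)\big(\exp(-|y|)-1+|y|\big)\ge\frac{p(1-p)\,\omega(y)}3\ge\frac{p(1-p)\,\omega(u)}{16}.$$
The expectation in the lemma is therefore at most
$$E\exp(-ey+B(y))=1+(\exp y-1)\big[p(1-p_*)-p_*(1-p)\exp(-y)\big].$$
By Lemma 1, $\ln\frac{p_*(1-p)}{p(1-p_*)}=\int_{\hat z}^z\alpha$. Since $\alpha\ge1$, the number $y$ lies between $0$ and this integral. The product in the last display is thus nonpositive. ∎

The last lemma uses the method of mixtures [21]; compare the Bernstein version in [22].

**Lemma 4.** Let $\{\epsilon_i\}$ be adapted with conditional mean zero, and let $|\epsilon_i|\le\bar\epsilon_i$ with $\bar\epsilon_i$ finite and predictable. Put
$$M_k=\sum_{i\le k}\epsilon_ix_i,\qquad V_k=I+\sum_{i\le k}E[\epsilon_i^2|\mathcal F_{i-1}]x_ix_i^T.$$
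With probability at least $1-\delta$, the following holds for all $k$ and all $Q\succ0$ with $\max_{i\le k}\bar\epsilon_i\|x_i\|_{Q^{-1}}\le1$:
$$\|M_k\|_{Q^{-1}}\le2\|Q^{-1/2}V_kQ^{-1/2}\|+\ln\det Q+n\ln(2\pi n)+2\ln\frac1\delta.$$

*Proof.* Let $\Lambda_i(w)=\ln E[\exp(\epsilon_ix_i^Tw)|\mathcal F_{i-1}]$. The process
$$(2\pi)^{-n/2}\int\exp\Big(w^TM_k-\sum_{i\le k}\Lambda_i(w)-\frac{\|w\|^2}2\Big)dw$$
is a nonnegative martingale with mean one. With probability at least $1-\delta$, it never exceeds $1/\delta$.

Let $\mathcal K=\{w:\|w\|_Q\le1\}$. Since $\exp y\le1+y+y^2$ for $|y|\le1$, on $\mathcal K$ we have
$$\sum_{i\le k}\Lambda_i(w)+\|w\|^2/2\le w^TV_kw\le\|Q^{-1/2}V_kQ^{-1/2}\|.$$
Choose $w_0\in\mathcal K$ with $w_0^TM_k=\|M_k\|_{Q^{-1}}$, and restrict the integral to $(w_0+\mathcal K)/2\subset\mathcal K$. This set has center $w_0/2$ and volume at least $n^{-n/2}(\det Q)^{-1/2}$. Jensen's inequality on this set gives the result after taking logarithms. ∎
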